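# A New Total Weight for Off-policy TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

In an off-policy backup, the importance-sampling weights can multiply either the returns or the complete errors. The two choices differ only in the *total weight* on the estimate being updated. They have the same expected update, so the choice has been treated as a matter of variance. We show that it also decides stability. With either choice, batch updating can diverge even when the expected update is stable for all features. We prove that, for the forward view of *A New Q(λ)*, another total weight always closes this gap exactly: whatever stability margin holds for all features in expectation can be made to hold on every episode, without changing the expected update. This fails if updates are not unmade upon deviation from the target policy. For emphatic backups the stabilizing weight needs no model, and lies halfway between the two customary ones. Finally, we derive an online, linear-time algorithm with the fixed point of emphatic TD(λ) that is nonexpansive at every step, for every step size. It converges at a polynomial rate without projection, truncation or restarts, even on problems where the mean error of emphatic TD(λ) tends to infinity.

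## 1. Weighting returns and weighting errors

*A New Q(λ)* (Sutton, Mahmood, Precup & van Hasselt 2014) builds an off-policy backup from flat returns, each weighted by its degree of termination or bootstrapping and by a product of importance-sampling ratios. These weights sum to one only on average. One must therefore decide whether to subtract the current estimate once, or once from each weighted return. That paper takes the second option in the hope of reducing variance. Later work related the choice to weighted importance sampling (Mahmood, van Hasselt & Sutton 2014) and to control variates (Graves & Ghiassian 2022).

There are many more than two options, because any total weight with mean one leaves the expected update unchanged. We ask whether this freedom can make the algorithm stable *on every trajectory*. The question matters whenever data is reused or step sizes are not small, because the algorithm then follows the sample rather than the expectation.

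On-policy learning from complete episodes already has such stability, and arguments of this kind underlie its batch analysis (Sutton 1988; Lazaric, Ghavamzadeh & Munos 2012). One can inherit it by multiplying a whole episode's update by all of its ratios (cf. Precup, Sutton & Dasgupta 2001), but this changes the expected update, and one zero ratio discards the episode. Gradient-TD methods (Maei 2011) avoid divergence, but the sample equations they solve may be nearly singular.

Emphatic TD(λ), or ETD(λ), is stable in expectation for all policies (Sutton, Mahmood & White 2016) and converges almost surely with suitable step sizes (Yu 2015). Its weights can have infinite variance (Hallak et al. 2016), and finite-time bounds have been obtained by truncating or restarting them (Zhang & Whiteson 2022; Guan, Xu & Liang 2022).

We first prove an equivalence between expected stability and sample stability, and show that it depends on unmaking. We then give total weights that need no model, and a backward view. Last, we carry the construction over to online updating, where it improves on the rates of Guan et al.

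Our tools are classical. They are the Schur test and the decomposition of a TD matrix into squared differences, known in expectation from Ollivier (2018). The idea of making an inequality hold pathwise by adding zero-mean terms comes from martingale theory (Beiglböck & Nutz 2014).

## 2. A forward view with a free total weight

States and actions are finite and rewards are bounded. Actions are drawn from a behavior policy $b$ that covers the target policy $\pi$, and $\rho_t=\pi(A_t|S_t)/b(A_t|S_t)$. Expectations are under $b$. We write $\gamma_t,\lambda_t\in[0,1]$ and $\phi_t\in\mathbb R^d$ for the termination, bootstrapping and feature functions at $S_t$, and $v_t=\theta^\top\phi_t$.

Until Section 6 the problem is episodic. From every state, under both policies, the episode ends with probability one at a time $T$, with $\gamma_T=0$. Let $\mu(s)>0$ be the expected number of visits per episode to the nonterminal state $s$.

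Consider the backup from time $k$, with flat returns $G_{k,n}=R_{k+1}+\dots+R_n$. The weight still undecided at time $n$ is
$$D_{k,n}=\prod_{i=k}^{n-1}\rho_i\gamma_{i+1}\lambda_{i+1},\qquad D_{k,k}=1.$$
The weights on terminating and on bootstrapping at $n>k$ are
$$\tau_{k,n}=D_{k,n-1}\rho_{n-1}(1-\gamma_n),\qquad B_{k,n}=D_{k,n-1}\rho_{n-1}\gamma_n(1-\lambda_n).$$
Given a total weight $W_{k,t}$, the interim error with horizon $t$ is
$$\delta^W_{k,t}=\sum_{n=k+1}^{t}\big[\tau_{k,n}G_{k,n}+B_{k,n}(G_{k,n}+v_n)\big]+D_{k,t}(G_{k,t}+v_t)-W_{k,t}v_k.\tag{1}$$

*Return weighting* is $W_{k,t}=1$. *Error weighting*, the forward view of Sutton et al. (2014), is $W_{k,t}=C_{k,t}$, where
$$C_{k,t}=\sum_{n=k+1}^t(\tau_{k,n}+B_{k,n})+D_{k,t}.\tag{2}$$
(Our $C$ includes the leading ratio $\rho_k$, which theirs omits.) We drop the horizon when it is $T$. Given the past, the means of $\tau_{k,n}$ and $B_{k,n}$ are the probabilities of the ways in which the backup can end under $\pi$. Hence $C_k$ has conditional mean one.

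In general, $W_k$ may depend on all the states and actions of the episode, but not on the features or on $\theta$. We call it *unbiased* if
$$\mathbb E\sum_{k<T}\mathbf 1\{S_k=s\}W_k=\mu(s)\quad\text{for all }s.$$
All unbiased weights give the same expected update.

The update for an episode is $\alpha\sum_k\delta_k^W\phi_k=\alpha(g-\mathbf A\theta)$, where $g$ does not depend on $W$, and
$$\theta^\top\mathbf A\theta=\sum_{k<T}W_kv_k^2-\sum_{k<n<T}B_{k,n}v_kv_n.\tag{3}$$
Let $\Sigma=\sum_{k<T}\phi_k\phi_k^\top$, and let $\succeq$ compare quadratic forms, whether or not the matrices are symmetric. The algorithm has

- *expected margin* $\varepsilon$ if $\mathbb E\mathbf A\succeq\varepsilon\,\mathbb E\Sigma$ for all features;
- *sample margin* $\varepsilon$ if $\mathbf A\succeq\varepsilon\Sigma$ for all features and all possible episodes.

In *batch updating*, we sum $g,\mathbf A,\Sigma$ over a finite set of episodes and repeat $\theta\leftarrow\theta+\alpha(g-\mathbf A\theta)$. Its behavior is governed by the sample margin.

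**Lemma 1.** *With sample margin $\varepsilon>0$, batch updating converges on every batch, for all features, when $\alpha$ is small enough. Its limit $\hat\theta$ satisfies, for every $\theta$,*
$$\|\hat\theta-\theta\|_\Sigma\le\varepsilon^{-1}\|g-\mathbf A\theta\|_{\Sigma^+}.$$
*Without sample margin $0$, there are an episode and a single feature for which batch updating is unstable for every $\alpha>0$.*

*Proof.* The span of the observed features contains $g$ and the range of $\mathbf A$, and $\mathbf A$ vanishes on its orthogonal complement. On this span $\mathbf A$ is positive definite, so $I-\alpha\mathbf A$ contracts for small $\alpha$. For $\Delta=\hat\theta-\theta$ we have $\varepsilon\|\Delta\|^2_\Sigma\le\Delta^\top(g-\mathbf A\theta)$, and Cauchy–Schwarz gives the bound. Finally, if (3) is negative for some value function, take that function as the only feature. Then $\mathbf A$ is a negative scalar. □

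Both customary weights can fail in this way. Suppose every episode visits two states in order, whatever the actions. Their features are $1$ and $2$, with $\gamma=1$ and $\lambda=0$. The target policy is deterministic, and $b$ agrees with it with probability $1/3$. The expected update is the on-policy one and has margin $1/2$. Yet on the episode with $(\rho_0,\rho_1)=(3,0)$, error weighting gives $\mathbf A=-3$ and return weighting gives $\mathbf A=-1$.

Failure need not be rare. Take $d$ equally likely copies of this problem, each with its own feature, and a batch of $d$ episodes. Count the copies visited exactly once, and by the episode above. This count has mean at least $2d/(9e)$. Its variance is $O(d)$, since changing one episode changes it by at most two. Both algorithms are therefore unstable with probability tending to one.

## 3. Equivalence of expected and sample stability

We now construct a better weight. The idea is to pay for each cross term in (3) at both of its ends, partly at the state being updated and partly at the state bootstrapped from.

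Define a symmetric nonnegative matrix on the nonterminal states by
$$N(s,s')=\tfrac12\,\mathbb E\sum_{k<n<T}B_{k,n}\big(\mathbf 1\{S_k=s,S_n=s'\}+\mathbf 1\{S_k=s',S_n=s\}\big).$$
For any unbiased weight, the mean of (3) is $\sum_s\mu(s)v(s)^2-v^\top Nv$. Expected margin $\varepsilon$ thus means that the matrix with entries $N(s,s')/\sqrt{\mu(s)\mu(s')}$ has no eigenvalue above $1-\varepsilon$.

That matrix is a direct sum of irreducible blocks, and by the Perron–Frobenius theorem each block has a positive eigenvector. Joining these and dividing by $\sqrt\mu$ gives a function $h>0$ with
$$o(s):=\frac{(Nh)(s)}{\mu(s)h(s)}\le1-\varepsilon.$$
With $h_k=h(S_k)$, set
$$W_k=1-o(S_k)+\frac1{2h_k}\Big(\sum_{k<n<T}B_{k,n}h_n+\sum_{j<k}B_{j,k}h_j\Big).\tag{4}$$
Summed over the visits to $s$, the last term has mean $(Nh)(s)/h(s)=\mu(s)o(s)$, so (4) is unbiased. Substituting it in (3) completes every square:
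$$\theta^\top\mathbf A\theta=\sum_k\big(1-o(S_k)\big)v_k^2+\frac12\sum_{k<n<T}B_{k,n}h_kh_n\Big(\frac{v_k}{h_k}-\frac{v_n}{h_n}\Big)^2.\tag{5}$$

**Theorem 1.** *For any policies, any functions $\gamma(\cdot)$ and $\lambda(\cdot)$, and any $\varepsilon$, the forward view of Sutton et al. (2014) has expected margin $\varepsilon$ if and only if some unbiased total weight gives it sample margin $\varepsilon$.*

*Proof.* Given the expected margin, use (4). Because $B_{k,n}\ge0$, the right side of (5) is at least $\varepsilon\sum_kv_k^2$. For the converse, take expectations. □

The same proof applies to their Q(λ), with state–action pairs in place of states and each bootstrapping weight divided among the pairs $(S_n,a)$ according to $\pi$. The incoming part of (4) must then be placed on $(S_n,a)$ whether or not $a$ was taken.

The weights $B_{k,n}$ are nonnegative because this forward view unmakes its updates upon deviation. Conventional importance-sampled TD(λ), which omits the provisional weights, has the same expected update but the signed bootstrapping weights
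$$D_{k,n-1}\rho_{n-1}\gamma_n(1-\lambda_n\rho_n).\tag{6}$$
We next show that no choice of total weight can repair it.

Consider a *chain* with states $0,\dots,j$, starting at $0$, with constant $\gamma$. The target action moves one state forward, or ends the episode at $j$. The other action always ends the episode. The behavior policy takes the target action with probability $1/\chi<1$, so $\mathbb E[\rho_t^2|S_t]=\chi$ and $\mu(i)=\chi^{-i}$.

**Theorem 2.** *On the chain, consider any forward view with quadratic form (3), where $W$ is unbiased and the $B_{k,n}$ are arbitrary real functions of the states and actions. If it has sample margin $0$, then on the episode that first deviates at state $j$,*
$$|B_{0,j}|\le\frac{2\chi}{\chi-1}\,\chi^{j/2}.$$
*Consequently, if $\gamma^2\chi>1$ and $j$ is large, no unbiased total weight gives conventional TD(1) sample margin $0$, although its expected margin is $1$.*

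*Proof.* Indicator features show that every $W_k$ is nonnegative on every episode. The episode in question has probability $\chi^{-j}(1-1/\chi)$. On it, unbiasedness therefore gives $W_0\le\chi^j/(1-1/\chi)$ and $W_j\le1/(1-1/\chi)$. Features supported on $\{0,j\}$ give $B_{0,j}^2\le4W_0W_j$, which is the bound.

For conventional TD(1), the weight (6) from $0$ to $j$ on this episode is $(\gamma\chi)^j$, which exceeds the bound for large $j$. All the weights (6) have mean zero when $\lambda=1$, so the expected margin is $1$. □

Thus any forward view that is stable on every episode of this chain must unmake all but a fraction $O((\gamma^2\chi)^{-j/2})$ of the conventional bootstrapping from $0$ to $j$.

## 4. Total weights that need no model

The function $h$ depends on the environment. In two important cases we can do without it.

The first case keeps the expected update of Sutton et al. (2014). Let $\gamma$ and $\lambda<1$ be constant on nonterminal states. Define $\chi(s)=\mathbb E[\rho_t^2|S_t=s]$ and $\sigma_t=\rho_t^2/\chi(S_t)$, with $\sigma_t=1$ for $t\ge T$. Each $\sigma_t$ has conditional mean one, so the following weight is unbiased:
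$$W_k=\frac12+\frac{1-\lambda}2\sum_{i\ge1}\lambda^{i-1}\sigma_k\cdots\sigma_{k+i-1}.\tag{7}$$

**Theorem 3.** *If $\gamma^2\chi(s)\le\beta<1$ for all $s$, then (7) has sample margin $\frac{1-\beta}{2(1-\beta\lambda)}$. If $\gamma^2\chi>1$, then on a long enough chain no unbiased weight has sample margin $0$.*

*Proof.* Since $(\gamma\rho_t)^2\le\beta\sigma_t$,
$$B_{k,k+i}\,v_kv_{k+i}\le\tfrac12(1-\lambda)\lambda^{i-1}\big(\sigma_k\cdots\sigma_{k+i-1}v_k^2+\beta^iv_{k+i}^2\big).$$
The first terms are covered by the sum in (7). The second terms total at most $\frac{\beta(1-\lambda)}{2(1-\beta\lambda)}\sum_nv_n^2$. Subtracting this from $\frac12\sum_nv_n^2$ gives the margin.

On the chain, take $v(i)=\chi^{i/2}$. The mean of (3) is
$$\sum_{i=0}^j\Big[1-\sum_{n=1}^{j-i}(1-\lambda)\lambda^{n-1}(\gamma\sqrt\chi)^n\Big].$$
When $\gamma\sqrt\chi>1$, the inner sums increase to a limit above one, so the mean is negative for large $j$. □

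The second case puts no condition on the policies. Following Sutton, Mahmood and White (2016), multiply the backup from time $k$ by an *emphasis* $m_k$, where $F_0=m_0=1$ and
$$H_t=\rho_{t-1}F_{t-1},\qquad F_t=1+\gamma_tH_t,\qquad m_t=1+\gamma_t(1-\lambda_t)H_t.\tag{8}$$
The emphasis depends only on the past. Hence every $W_k$ with conditional mean one gives the expected update of ETD(λ).

Induction on $t$ gives $\sum_{k\le t}m_kD_{k,t}=F_t$. It follows that $\sum_{k<n}m_kB_{k,n}=m_n-1$, whereas (2) gives $\sum_nB_{k,n}\le C_k$. In words, return weighting covers the bootstrapping that enters a state, and error weighting covers the bootstrapping that leaves it. A completed square needs half of each, so we take
$$W_{k,t}=\tfrac12(1+C_{k,t}).\tag{9}$$
Expanding the squares verifies that now
$$\theta^\top\mathbf A\theta=\frac12\sum_kv_k^2+\frac12\sum_{k<n\le T}m_k\tau_{k,n}v_k^2+\frac12\sum_{k<n<T}m_kB_{k,n}(v_k-v_n)^2.\tag{10}$$

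**Theorem 4.** *With emphasis, the weight (9) has sample margin $1/2$ on every problem. This remains true if the ratios are replaced by arbitrary nonnegative numbers. No other mixture $\eta+(1-\eta)C_k$ has sample margin $0$ on every problem.*

*Proof.* The first two claims follow from (10), which is an algebraic identity. For the third, take a two-step episode with $\gamma_1=1$, $\lambda_1=0$ and $\rho_1=0$. Its form is
$$\big(\eta+(1-\eta)\rho_0\big)v_0^2-\rho_0v_0v_1+\eta(1+\rho_0)v_1^2.$$
Nonnegativity as $\rho_0\to\infty$ requires $4\eta(1-\eta)\ge1$, that is, $\eta=1/2$. □

Leaving error weighting can add variance, but in the batch setting this cost can be removed to first order. Suppose we have $n$ independent episodes, linearly independent features, a positive sample margin, and per-episode matrices of finite variance. Let $\mathbf A'$ and $\theta'$ be the matrix and solution for error weighting. Then $Z=\mathbf A^{-1}(\mathbf A-\mathbf A')$ is $O_P(n^{-1/2})$, and $\hat\theta=(I-Z)\theta'$. Solving once more with the stable matrix gives
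$$\mathbf A^{-1}\big(g+(\mathbf A-\mathbf A')\hat\theta\big)=(I-Z^2)\theta'=\theta'+O_P(1/n).$$

## 5. Derivation of the backward view

We apply the interim technique of Sutton et al. (2014) to (9), holding $\theta$ fixed. Let $\delta_t=R_{t+1}+\gamma_{t+1}v_{t+1}-v_t$. From (2),
$$C_{k,t+1}-C_{k,t}=(\rho_t-1)D_{k,t}.$$
Then (1) gives $\delta^W_{t,t}=0$ and, for $k\le t$,
$$\delta^W_{k,t+1}-\delta^W_{k,t}=D_{k,t}\Big[\rho_t\delta_t+(\rho_t-1)\big(G_{k,t}+v_t-\tfrac12v_k\big)\Big].$$
Multiplying by $\alpha m_k\phi_k$ and summing over $k\le t$, we obtain
$$\Delta\theta_t=\alpha\delta_te_t+(\rho_t-1)u_t,\tag{11}$$
where
$$e_t=\rho_t\sum_{k\le t}m_kD_{k,t}\phi_k,\qquad u_t=\alpha\sum_{k\le t}m_kD_{k,t}\big(G_{k,t}+v_t-\tfrac12v_k\big)\phi_k.$$
Separating the term $k=t$ gives the recursions, with terms before time $0$ omitted:
$$e_t=\rho_t(m_t\phi_t+\gamma_t\lambda_te_{t-1}),\tag{12}$$
$$u_t=\gamma_t\lambda_t\big(\rho_{t-1}u_{t-1}+\alpha(R_t+v_t-v_{t-1})e_{t-1}\big)+\tfrac\alpha2m_tv_t\phi_t.\tag{13}$$

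**Theorem 5.** *For every horizon $t$, the updates (11)–(13) made before $t$ sum to $\alpha\sum_{k<t}m_k\delta^W_{k,t}\phi_k$, with $W$ given by (9).*

*Proof.* The differences above telescope. □

Apart from the emphasis, the only change to the original algorithm is the last term of (13). No additional vector is needed.

## 6. Derivation of an online algorithm

Identity (10) concerns a whole episode at one value of $\theta$. For online learning we want each step to be positive on its own. We now take a continuing problem with $\gamma(s)\le\bar\gamma<1$ and $|R_t|\le\bar R$.

Normalize the trace by setting $x_0=\phi_0$ and
$$x_t=\big(m_t\phi_t+\gamma_t\lambda_tH_tx_{t-1}\big)/F_t.$$
By (8), $x_t$ is a convex combination of features, and $e_t=\rho_tF_tx_t$. Let $K_t=F_tx_t(\phi_t-\frac12x_t)^\top$. The vector $\alpha K_t\theta$ will play the role of the provisional weights, and equals $u_t$ when $\lambda=0$. We subtract it on arrival at $S_t$ and add back $\rho_t$ times it one step later. The update on arrival at $S_t$ is then $\alpha(g_t-M_t\theta)$, where $g_t=R_tH_tx_{t-1}$ and
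$$\begin{aligned}M_t&=e_{t-1}(\phi_{t-1}-\gamma_t\phi_t)^\top+K_t-\rho_{t-1}K_{t-1}\\&=m_t\phi_t\phi_t^\top-\gamma_t(1-\lambda_t)H_tx_{t-1}\phi_t^\top+\tfrac12\big(H_tx_{t-1}x_{t-1}^\top-F_tx_tx_t^\top\big).\end{aligned}\tag{14}$$

Write $v=\theta^\top\phi_t$ and $w=\theta^\top x_{t-1}$. Convexity gives $F_t(\theta^\top x_t)^2\le m_tv^2+\gamma_t\lambda_tH_tw^2$, and therefore
$$2\,\theta^\top M_t\theta\ \ge\ v^2+(1-\gamma_t)H_tw^2+\gamma_t(1-\lambda_t)H_t(v-w)^2.\tag{15}$$

We take the step implicitly, as in the proximal point method (Rockafellar 1976; see Tamar et al. 2014 for an earlier implicit TD update):
$$\theta_t=\theta_{t-1}+\alpha_t(g_t-M_t\theta_t).\tag{16}$$
By (15), $J_t=(I+\alpha_tM_t)^{-1}$ exists and has norm at most one. The rows and columns of $M_t$ lie in the span of $\phi_t$ and $x_{t-1}$, so (16) costs $O(d)$ operations and one $2\times2$ solve.

**Theorem 6.** *For any data, any nonnegative ratios, and any step sizes $\alpha_t\ge0$, the distance between two runs of (16) never increases, and*
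$$\|\theta_t\|^2+\alpha_t(\theta_t^\top\phi_t)^2\le\|\theta_{t-1}\|^2+\frac{\alpha_tH_t\bar R^2}{1-\bar\gamma}.\tag{17}$$
*With the true ratios and any constant step size $\alpha>0$,*
$$\frac1n\sum_{t=1}^n\mathbb E(\theta_t^\top\phi_t)^2\le\frac{\bar R^2}{(1-\bar\gamma)^2}+\frac{\|\theta_0\|^2}{\alpha n}.$$

*Proof.* The difference between two runs is multiplied by $J_t$. Next, (16) gives
$$\|\theta_t\|^2-\|\theta_{t-1}\|^2\le2\alpha_t\theta_t^\top(g_t-M_t\theta_t).$$
Applying (15) and $2R_tw-(1-\bar\gamma)w^2\le\bar R^2/(1-\bar\gamma)$ gives (17). Finally, sum (17) and use $\mathbb EH_t=\mathbb EF_{t-1}\le1/(1-\bar\gamma)$. □

Only the mean of $F_t$ was needed. Moreover, the first two claims concern single steps, so they survive replaying stored steps in any order and with any priorities.

For convergence, assume that the behavior chain is irreducible and aperiodic and that the features are linearly independent. Let $2\nu>0$ be the smallest eigenvalue of the stationary mean of $\phi_t\phi_t^\top$.

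On a two-sided stationary trajectory, the series defining $F_t$ and $F_tx_t$ converge in $L^1$, and $K_t-\rho_{t-1}K_{t-1}$ has mean zero. By (14), the stationary means $\bar M$ and $\bar g$ are therefore those of ETD(λ). By (15), $\bar M\succeq\nu I$. Let $\theta^*=\bar M^{-1}\bar g$ be the common fixed point. Below, $\mathcal F_t$ is the history through $S_t$, and $c$ denotes constants that do not depend on time or on the horizon.

**Lemma 2.** *There is $r<1$ such that, for even $\ell\le t$,*
$$\mathbb E\big\|\mathbb E[(M_t,g_t)|\mathcal F_{t-\ell}]-(\bar M,\bar g)\big\|\le cr^\ell.$$

*Proof.* Put $j=\ell/2$, and compare with traces restarted at $(F,x)=(1,\phi_{t-j})$ at time $t-j$. The difference in $F$ is multiplied by $\gamma_i\rho_{i-1}$ at each step, so its mean at time $t-1$ is at most $c\bar\gamma^{j-1}$. By induction, the difference in $Fx$ is at most $\max_s\|\phi(s)\|$ times the difference in $F$.

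For each transition, $(M_t,g_t)$ is Lipschitz in $(F_{t-1},F_{t-1}x_{t-1})$. This is because $(F,z)\mapsto zz^\top/F$ has bounded derivative on the convex cone $\|z\|\le F\max_s\|\phi(s)\|$. Restarting thus changes $(M_t,g_t)$ by at most $c\bar\gamma^{j-1}$ in $L^1$, for both the actual and the stationary process.

Given $\mathcal F_{t-j}$, the mean of the restarted pair is a function of $S_{t-j}$, bounded uniformly in $j$. Geometric mixing over the preceding $j$ steps completes the proof. □

**Theorem 7.** *Let $p\in(1,2]$ satisfy $\bar\gamma^p\max_s\mathbb E[\rho_t^p|S_t=s]<1$; such a $p$ always exists. Run (16) for $n$ steps with $\alpha=a\log n/n$, where $a\ge4/\nu$. Then, for every $\lambda(\cdot)$ and every $q\in[p,2]$,*
$$\mathbb E\|\theta_n-\theta^*\|^q=\tilde O\big(n^{-(p-1)}\big),$$
*where $\tilde O$ hides constants and powers of $\log n$. In particular, the error is $\tilde O(n^{-(1-1/p)})$ in $L^p$.*

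*Proof.* We may take $n$ large. Minkowski's inequality applied to (8) bounds $\mathbb EF_t^p$ and $\mathbb EH_t^p$ uniformly in $t$. Also, $\|M_t\|+\|g_t\|\le c(1+H_t)$.

*Step 1: the iterates are rarely large.* Consider the martingale $Y_t=\sum_{i<t}(\rho_i-1)F_i$, and let $Y^*=\max_{t\le n}|Y_t|$. The inequalities of Doob and of von Bahr and Esseen (1965) give
$$\mathbb E(Y^*)^p\le c\sum_{t<n}\mathbb E|Y_{t+1}-Y_t|^p\le cn.$$
From (8), $(1-\bar\gamma)\sum_{i\le t}H_i\le t+Y_t$. Hence (17) gives
$$\|\theta_t\|^2\le c(\log n+\alpha|Y_t|).$$
Let $\Omega_t\in\mathcal F_t$ be the event that $\alpha|Y_i|\le1$ for all $i\le t$. On it, $1+\|\theta_t\|+\|\theta^*\|\le L:=c\sqrt{\log n}$. Outside $\Omega_n$ we have $\alpha Y^*>1$, so
$$\mathbb E\big[\|\theta_n-\theta^*\|^q;\Omega_n^c\big]\le c\log n\ \mathbb E(\alpha Y^*)^p=\tilde O(n^{1-p}).\tag{18}$$

*Step 2: motion over a short window.* Choose an even $\ell=O(\log n)$ with $r^\ell\le\alpha$. Fix $t>\ell$, put $k=t-\ell$, and work on $\Omega_k$. For $k<i\le t$, let
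$$y_i=\theta_i-\theta_k,\qquad \zeta_i=g_i-M_i\theta_k,\qquad V=\alpha\sum_{i=k+1}^t(1+H_i).$$
Then $\mathbb EV^p=\tilde O(\alpha^p)$, and $y_i=J_i(y_{i-1}+\alpha\zeta_i)$ with $y_k=0$. Since $\|J_i\|\le1$, both $y_i$ and $y_{i-1}+\alpha\zeta_i$ have norm at most $cLV$. This is where positivity keeps the heavy-tailed weights from multiplying one another.

Furthermore, $\|J_t-I\|\le\min(2,\alpha\|M_t\|)\le cV^{p-1}$. Therefore
$$\|y_t-y_{t-1}-\alpha\zeta_t\|\le cLV^p.$$

*Step 3: drift.* Let $\Psi(\theta)=\|\theta-\theta^*\|^p$. Its gradient is Hölder of order $p-1$, so its first-order Taylor remainder at displacement $y$ is at most $c\|y\|^p$ in absolute value. Expanding at $\theta_k$ twice and using Step 2,
$$\Psi(\theta_t)-\Psi(\theta_{t-1})\le\alpha\nabla\Psi(\theta_k)^\top\zeta_t+cL^pV^p.$$
Take expectations on $\Omega_k$. By Lemma 2, replacing $\zeta_t$ with $-\bar M(\theta_k-\theta^*)$ costs $\tilde O(\alpha^2)$. We also have
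$$\nabla\Psi(\theta_k)^\top\bar M(\theta_k-\theta^*)\ge\nu\Psi(\theta_k)\ge\tfrac\nu2\Psi(\theta_{t-1})-\nu\|y_{t-1}\|^p.$$
Put $\psi_t=\mathbb E[\Psi(\theta_t);\Omega_{t-\ell}]$. Because the events $\Omega_t$ decrease,
$$\psi_t\le(1-\alpha\nu/2)\psi_{t-1}+\tilde O(\alpha^p).$$
By (17), $\psi_\ell=O(1)$. Since $n-\ell\ge n/2$ and $a\nu\ge4$, we obtain $\psi_n\le c/n+\tilde O(\alpha^{p-1})$. On $\Omega_n$ we have $\|\theta_n-\theta^*\|^q\le L^{q-p}\Psi(\theta_n)$. Adding (18) proves the claim. □

ETD itself satisfies no such bound. Take one state with $\phi=1$, $\lambda=0$ and $\gamma\in(1/2,1)$. Let $\rho_t$ be $0$ or $2$ with equal probability, let the rewards be independent fair signs, and start at $\theta_0=\theta^*=0$. The ETD update is
$$\theta_{t+1}=\big(1-\alpha(1-\gamma)\rho_tF_t\big)\theta_t+\alpha\rho_tF_tR_{t+1}.$$
With probability $2^{-n}$ all $n$ ratios equal $2$, and then $F_t\ge(2\gamma)^t$. For $\alpha\ge1/n$ and large $n$, every multiplier after time $n/2$ then has modulus at least $(2\gamma)^{n/3}$. Given the actions, $\mathbb E|\theta_n|$ is at least the modulus of any one reward's coefficient. Hence
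$$\mathbb E|\theta_n|\ge2^{-n}(2\gamma)^{n^2/9}\to\infty.$$

We can also compare with the restarted and projected ETD of Guan et al. (2022). For constant $\gamma$ with $\gamma^2\rho_{\max}>1$, let $\kappa=\log\rho_{\max}/\log(\gamma\rho_{\max})\in(1,2)$. Their Theorems 1 and 2 give a root-mean-square error exponent of at most $(\kappa-1)/2$, and a smaller one when mixing is slow or $\lambda>0$.

Because $\mathbb E[\rho_t^p|S_t]\le\rho_{\max}^{p-1}$, Theorem 7 applies to every $p<\kappa$. Its exponent approaches $(\kappa-1)/2$ in root mean square, and the larger value $(\kappa-1)/\kappa$ in $L^p$, regardless of $\lambda$ and of the mixing rate. When $\gamma^2\rho_{\max}<1$, it gives mean-square error $\tilde O(1/n)$ for all $\lambda$, which they obtain only for $\lambda=0$. Our algorithm does not need to know $p$.

## 7. Conclusion and future work

Once updates are unmade upon deviation, the total weight is enough to turn stability in expectation into stability on every episode, with no loss of margin. Without unmaking it is not enough. With emphasis, the stabilizing weight is the average of return weighting and error weighting, and a related correction makes every online step nonexpansive.

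Several questions remain. The weight (4) uses a model, and we have not studied how to learn it or which stabilizing weight has the least variance. The online algorithm shares the expected update of the forward view but does not reproduce it step by step, and its correction adds noise that may worsen constants. All of our results assume a fixed target policy and linear function approximation, and we have not evaluated the algorithms empirically.
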